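\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\ind}{\mathbf 1}

\title{\large\bf The Price of Non-Monotonicity in Conformal Risk Control:\\
Sharp and Grid-Free Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quotation}
\noindent{\it Abstract:}
Conformal risk control (CRC) keeps the expected loss below a target $\alpha$
when the loss is monotone in a tuning parameter. For non-monotone losses on a
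grid of $m$ points, Aldirawi, Li and Guo (2026) bound the excess over $\alpha$
by about $\sqrt{\log(2m)/(2n)}$, where $n$ is the calibration size.

We determine the worst-case excess of the same selector under the same
assumptions. It is governed by an index $\nu$, essentially the mean upward
variation of the loss, which vanishes exactly under the classical CRC
conditions. Put $h=\log\min\{m,1+\nu/\alpha\}$. For $1/n\le\alpha\le1/2$ and
$\nu\ge1/n$, the worst-case excess is $\min\{1,\sqrt{\alpha h/n}+h/n\}$ up to
universal constants. When $1\ll h\ll n\alpha$, it is asymptotic to
$\sqrt{2\alpha(1-\alpha)h/n}$.

The upper bounds are explicit, improve the earlier bound for every $m$ and
$n$, and hold on continuous parameter spaces without smoothness. Their main
ingredient is a maximal inequality of Chernoff type, obtained by summing the
conformal leave-one-out comparison over risk levels. We also give adjusted
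selectors with exact risk control, and a sharper bound under distribution
shift.
\end{quotation}

\section{Introduction}

Many prediction systems have a tuning parameter that must be set so that some
error measure stays within a budget. Conformal prediction \citep{vovk2005}
does this for miscoverage, and conformal risk control (CRC) \citep{crc} does
it for any bounded loss that decreases with the parameter. False discovery
proportions, selective errors and losses with a size penalty are not of this
kind. We ask how far CRC can miss its target on such losses.

Let $\Lambda\subset\mathbb R$ be compact, with largest element $\lmax$. It may
be a finite grid or an interval. Write $L_i(\lambda)=\ell(X_i,Y_i;\lambda)$,
where $i\le n$ indexes the calibration data and $i=n+1$ the test point. Fix
$\alpha\in(0,1)$, and put $R(\lambda)=\E L_1(\lambda)$ and
$S_n(\lambda)=\sum_{i\le n}L_i(\lambda)$. Our standing assumption is
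\begin{equation}\label{eq:assump}
L_1,\dots,L_{n+1}:\Lambda\to[0,1]\text{ are i.i.d.\ and right-continuous,}
\qquad R(\lmax)\le\alpha .
\end{equation}
Right-continuity is automatic on a grid, and losses in $[0,B]$ are covered by
rescaling. The feasible set and the CRC selector are
\[
\mathcal F_\alpha=\{\lambda\in\Lambda:S_n(\lambda)+1\le(n+1)\alpha\},
\qquad
\hat\lambda=\min(\mathcal F_\alpha\cup\{\lmax\}).
\]
Theorem~1 of \citet{alg} states that, under \eqref{eq:assump} and
$|\Lambda|=m$,
\begin{equation}\label{eq:old}
\E L_{n+1}(\hat\lambda)\le\alpha+D(m,n),\qquad
D(m,n)=\sqrt{\frac{\log(2m)}{2n}}+\frac1{2\sqrt{2n\log(2m)}} .
\end{equation}
They also show that, for fixed $\alpha$, the order $\sqrt{\log(m)/n}$ is
attained.

The bound \eqref{eq:old} has three shortcomings. It diverges when the grid is
refined for a fixed loss. It is the same for an almost monotone loss as for a
wildly oscillating one. It also ignores $\alpha$. We remove all three, without
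changing the selector or adding assumptions, by measuring how much the loss
increases along $\Lambda$.

\paragraph{Contributions.}
\begin{enumerate}
\item We bound the excess risk in terms of the mean upward variation of the
loss. The bound does not involve the grid, grows like the square root of the
logarithm of the variation, and equals zero under the classical CRC
conditions. On a grid we also obtain a bound that is always below $D(m,n)$
(Theorem~\ref{thm:main}).
\item We prove matching lower bounds. They give the worst-case excess up to
universal constants, jointly in $n$, $\alpha$, $m$ and the variation, and they
identify its leading constant (Theorem~\ref{thm:sharp}).
\item We obtain exact control on a grid under any known endpoint margin,
however small. We also give an adjusted selector that needs neither a grid nor
a prior bound on the variation (Corollary~\ref{cor:exact}).
\item We remove a factor $\sqrt{\log n}$ from the bound of \citet{alg} for
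Lipschitz losses. Under importance weights bounded by $W$, we reduce their
leading factor $W$ to $\sqrt W$.
\end{enumerate}

\paragraph{Organization of the paper.}
Earlier work is discussed in Section~\ref{sec:related}, and the theorems are
stated in Section~\ref{sec:main}. Section~\ref{sec:structure} applies them to
particular losses, Section~\ref{sec:compare} compares the bounds numerically,
and Section~\ref{sec:shift} treats distribution shift. Section~\ref{sec:conc}
lists what remains open. The lemmas and the proofs of the main results are in
Appendices~\ref{app:lemmas} and~\ref{app:proofs}.

\section{Related Work}\label{sec:related}

\citet{crc} introduced CRC, showed that it can fail without monotonicity, and
proposed monotonizing the loss or the empirical risk. \citet{bai} improve the
procedure for monotone losses. Guarantees in probability are provided by
risk-controlling prediction sets \citep{rcps} and, without monotonicity, by
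learn-then-test \citep{ltt}.

The closest work is \citet{alg}. Besides \eqref{eq:old}, they treat Lipschitz
losses, monotone losses and distribution shift, and they leave continuous
parameter spaces open. \citet{ang} proves a grid bound of order
$\sqrt{\log(mn)/n}$, together with bounds for stable algorithms. A term of the
form \eqref{eq:old} had appeared in the selection of conformal prediction sets
\citep{yk}. \citet{cpc} analyze a modified selector under Lipschitz and
stability assumptions. \citet{joshi} obtain an excess of order $\log(n)/n$ for
a family of switching policies under a drift condition, with constants that
depend on the distribution. The faster rates in these papers rest on
conditions that we do not impose.

Several of our tools are borrowed. The comparison with a selector that also
sees the test point is the argument of \citet{crc}, recast in terms of
stability by \citet{ang}. Deriving concentration from an exchangeability
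identity is in the spirit of \citet{chatterjee}. Uniform Chernoff bounds for
the empirical distribution function are proved by \citet{reeve} with a
martingale, which general losses do not provide. The use of the
Hoeffding--Bentkus inequality in risk control is due to \citet{rcps}. Our
lower bounds adapt the independent-coordinate construction and the
Cauchy--Schwarz step of \citet[Proposition~1]{alg}. The new step is to sum the
conformal comparison over many levels, so that the cost of non-monotonicity
telescopes.

\section{Main Results}\label{sec:main}

We first define the quantity that replaces the grid size, and then state the
upper and lower bounds.

\subsection{From the Counterexample to a Measure of Non-Monotonicity}

In the counterexample of \citet{crc}, the losses at $m-1$ grid points are
independent Bernoulli$(p)$ variables with $p>\alpha$, and the terminal loss is
zero. CRC fails because it has $m-1$ independent chances to underestimate $p$.
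Repeating a single variable $m-1$ times would give the same grid and the same
risk curve, but only one such chance. The two cases differ in how much an
individual loss curve rises. We therefore define
\[
U_i=\sup_{\mu_0<\dots<\mu_k}\ \sum_{j=1}^k
\bigl(L_i(\mu_j)-L_i(\mu_{j-1})\bigr)_+ ,
\]
with the supremum over finite increasing sequences in $\Lambda$, and
\begin{equation}\label{eq:nu}
V=\E U_1,\qquad \nu=V+\E\bigl(L_1(\lmax)-\alpha\bigr)_+ .
\end{equation}
We call $V$ the \emph{mean upward variation}. The index $\nu$ is zero exactly
when, almost surely, the loss is non-increasing and $L_1(\lmax)\le\alpha$.
These are the classical CRC conditions. In the counterexample,
$\nu=(m-2)p(1-p)$.

\subsection{Main Result for General Losses}

A \emph{feasible selector at level $\alpha$} is any measurable function
$\hat\lambda$ of the calibration data with values in
$\mathcal F_\alpha\cup\{\lmax\}$. The CRC selector is one example. Another is
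a rule that optimizes a second objective over the feasible set. Write
$\rho=\E L_{n+1}(\hat\lambda)=\E R(\hat\lambda)$ and
$\sigma^2=\alpha(1-\alpha)$, and let
\[
\Psi_n(s,y)=\sqrt{\frac{2sy}{n}}+\frac{4y}{3n},\qquad
D^*(V,n)=\min_{N=1,2,\dots}\Psi_n\Bigl(\sigma^2+\frac VN,\ 2+\log N\Bigr).
\]

\begin{theorem}[Risk bounds without monotonicity]\label{thm:main}
Assume \eqref{eq:assump}, and let $\hat\lambda$ be a feasible selector at
level $\alpha$.
\begin{enumerate}
\item[(a)] For every $\Lambda$,
\[
\rho\le\alpha+\min\Bigl\{\nu,\ 10\sqrt{\nu/n},\ D^*(V,n)\Bigr\}.
\]
\item[(b)] If $|\Lambda|=m$, then
\[
\rho\le\alpha+\min\Bigl\{\Psi_n(\sigma^2,\log m),\ \sqrt{\log(m)/(2n)}\Bigr\}
<\alpha+D(m,n).
\]
Moreover, $\PP\{\Bin(n,\rho)\le\lceil n\alpha\rceil\}\ge1/(em)$.
\item[(c)] For every $\Lambda$, every integer $N\ge1$ and every
$\eta\in(0,1)$, with probability at least $1-\eta$,
\[
R(\hat\lambda)\le\alpha+\Psi_n\bigl(\sigma^2+V/N,\ \log(eN/\eta)\bigr).
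\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. Its core is Lemma~\ref{lem:max}: up
to a factor $e$, the minimum of $S_n$ over an ordered family obeys the same
Bernstein bound as a single sum, once the mean upward variation is added to
the variance.

\begin{remark}
The proof of $\rho\le\alpha+\nu$ on a grid uses only exchangeability, but the
bounds that decay with $n$ need independence. Suppose that $1/\alpha$ and
$(n+1)\alpha$ are integers, and split the $n+1$ observations at random into
$1/\alpha$ equal groups. Let the $j$th loss indicate membership of group $j$,
and add a terminal loss of zero. Then $\nu\le1$, yet CRC always selects the
group of the test point, so its expected loss is $1$.
\end{remark}

\noindent\textbf{Implications and interpretation.}
Taking $N=\lfloor V/\alpha\rfloor+1$ gives
\begin{equation}\label{eq:simple}
D^*(V,n)\le\Psi_n\bigl(2\alpha,\ 2+\log(1+V/\alpha)\bigr).
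\end{equation}
Thus $1+V/\alpha$ acts as an effective number of candidates. For a loss with
finite $V$, the grid can be refined indefinitely, or dropped, under the same
guarantee.

For exact control, \citet{alg} lower the level by $D(m,n)$ and assume
$R(\lmax)\le\alpha-D(m,n)$. When $\alpha\le1/2$ and $V\le v$ for a known $v$,
Theorem~\ref{thm:main} allows the same with $D^*(v,n)$ in place of $D(m,n)$.
The next result goes further in two ways.

\begin{corollary}[Exact risk control]\label{cor:exact}
Assume \eqref{eq:assump} with $\alpha\le1/2$ and $n\ge2$, and suppose that
$R(\lmax)\le\beta$ for a known $\beta<\alpha$. Each of the following rules
satisfies $\rho\le\alpha$.
\begin{enumerate}
\item[(a)] On a grid with $m\ge2$ points, run CRC at level
\[
a=\alpha-\sqrt{2\sigma^2y/n},\qquad
y=\log m+\log\Bigl(1+\frac1{(\alpha-\beta)\sqrt n}\Bigr).
\]
\item[(b)] On any $\Lambda$, put
$\hat a=\alpha-D^*(\max_{i\le n}U_i,\,n)-(1+\log n)/n$. Run CRC at level
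$\hat a$ if $\hat a>\beta$, and return $\lmax$ otherwise.
\end{enumerate}
\end{corollary}

\subsection{Sharpness of the Bounds}

For $m\ge2$ and $0<v\le\infty$, let $\mathcal E=\mathcal E(n,\alpha,m,v)$ be
the supremum of $\rho-\alpha$ for the CRC selector, over all loss
distributions on an $m$-point grid that satisfy \eqref{eq:assump} and
$\nu\le v$. The case $v=\infty$ is the model of \citet{alg}. Put
\[
h=\log\min\{m,\ 1+v/\alpha\},
\]
and let $z_p$ be the upper $p$-quantile of the standard normal law.

\begin{theorem}[Worst-case excess risk of CRC]\label{thm:sharp}
Let $\alpha\le1/2$.
\begin{enumerate}
\item[(a)] There are universal constants $c,C>0$ such that, whenever
$\alpha\ge1/n$ and $v\ge1/n$,
\[
c\,\theta\le\mathcal E\le C\,\theta,\qquad
\theta=\min\Bigl\{1,\ \sqrt{\frac{\alpha h}{n}}+\frac hn\Bigr\}.
\]
\item[(b)] Along any sequence of $(n,\alpha,m,v)$ with $h\to\infty$ and
$h/(n\alpha)\to0$,
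\[
\mathcal E=(1+o(1))\sqrt{\frac{2\alpha(1-\alpha)h}{n}} .
\]
\item[(c)] Fix $\alpha$ and $m$, and let $v=\infty$. As $n\to\infty$,
\[
\frac1m\sum_{j=2}^m z_{1/j}
\le\liminf\frac{\sqrt n\,\mathcal E}{\sigma}
\le\limsup\frac{\sqrt n\,\mathcal E}{\sigma}
\le z_{1/(em)} .
\]
Both ends equal $z_{1/m}+O(1/\sqrt{\log m})$ as $m\to\infty$.
\end{enumerate}
\end{theorem}

For $1/n\le v\le\alpha$, the worst-case excess has order $\sqrt{v/n}$. Beyond
this range it depends on $v$ through $\log(1+v/\alpha)$, and the grid size
matters only once $v$ reaches about $m\alpha$. For $v<1/n$, which part (a)
omits, the excess is at most $v<1/n$. By part (b), even when $v=\infty$,
$D(m,n)$ is asymptotically too large by the factor $1/(2\sigma)$. This is
about $1.7$ at $\alpha=0.1$ and $5$ at $\alpha=0.01$.

\section{Risk Bounds for Structured Losses}\label{sec:structure}

Structure enters Theorem~\ref{thm:main} only through $V$ and $\nu$, which can
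often be bounded from the form of the loss.

\subsection{Lipschitz and Discontinuous Losses}

\begin{prop}[Grid-free bounds for common losses]\label{prop:examples}
Under \eqref{eq:assump}, every feasible selector satisfies
$\rho\le\alpha+\Psi_n(2\alpha,2+\log(1+v/\alpha))$, where one may take
\begin{enumerate}
\item[(a)] $v=K(b-a)$, if the loss is $K$-Lipschitz and $\Lambda\subset[a,b]$;
\item[(b)] $v=1$, if the loss is a convex combination of monotone functions
with values in $[0,1]$, increasing or decreasing;
\item[(c)] $v=1+\log K$, if the loss is the false discovery proportion of
nested subsets of $K$ items.
\end{enumerate}
\end{prop}

\begin{proof}
By \eqref{eq:simple} it suffices to show $U_i\le v$. This is immediate in (a)
and (b). In (c), adding a $j$th item changes the proportion by at most $1/j$,
so the total variation is at most $\sum_{j\le K}1/j$.
\end{proof}

Part (a) gives the rate $n^{-1/2}$, where \citet[Proposition~2]{alg} obtain
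$\sqrt{\log(n)/n}$. Parts (b) and (c) allow jumps. In (c), the number of
labels or pixels enters only through $\log\log K$.

\subsection{Nearly Monotone Losses}

At $\nu=0$, Theorem~\ref{thm:main} gives the classical guarantee
$\rho\le\alpha$. Now suppose that the classical conditions fail only with
probability $\varepsilon$, and that $U_1\le u$ always. Then
$\nu\le\varepsilon(u+1)$, so
\[
\rho\le\alpha+10\sqrt{\varepsilon(u+1)/n}.
\]
A bound through $\E\sup_\lambda|S_n(\lambda)/n-R(\lambda)|$ cannot show this,
because that quantity is typically of order $n^{-1/2}$ even when
$\varepsilon=0$.

\section{Comparison with Existing Bounds}\label{sec:compare}

Table~\ref{tab:bounds} evaluates the bounds at $\alpha=0.1$. The grid-free
bound with $V=1$ is already smaller than $D(100,n)$.

\begin{table}[ht]
\centering
\caption{Bounds on the excess risk at $\alpha=0.1$. Here $\Psi$ is
$\Psi_n(\sigma^2,\log m)$. The last two columns bound $D^*(V,n)$ by taking
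$N=1$ and $N=40$.}
\label{tab:bounds}
\smallskip
\begin{tabular}{r|cc|cc|cc}
\hline
&\multicolumn{2}{c|}{$m=100$}&\multicolumn{2}{c|}{$m=10^4$}
&\multicolumn{2}{c}{any $\Lambda$}\\
$n$&$D$&$\Psi$&$D$&$\Psi$&$V=0.1$&$V=1$\\
\hline
1{,}000&0.0563&0.0349&0.0739&0.0530&0.0302&0.0438\\
10{,}000&0.0178&0.0097&0.0234&0.0141&0.0090&0.0122\\
100{,}000&0.0056&0.0029&0.0074&0.0042&0.0028&0.0037\\
\hline
\end{tabular}
\end{table}

The supplement of \citet{alg} has a Bernstein refinement with leading term
$\sigma_{\max}\sqrt{2\log(2m)/n}$, where $\sigma_{\max}^2$ is the largest loss
variance on the grid. It can be smaller than our bounds when all variances are
small. However, $\sigma_{\max}$ is unknown, a single irrelevant grid point can
raise it to $1/2$, and the bound still diverges with $m$.

The weaker endpoint condition also matters. The object detection experiment of
\citet{alg} has $n=2500$, $m=200$ and $\alpha=0.33$. Their adjusted rule
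lowers the level by $0.0375$ and needs $R(\lmax)\le0.2925$, whereas the
reported empirical terminal risk is about $0.32$. Under the assumption
$R(\lmax)\le0.32$, Corollary~\ref{cor:exact}(a) gives exact control and lowers
the level by only $0.0336$.

\section{Extension to Distribution Shift}\label{sec:shift}

Let the calibration data be i.i.d.\ from $P_{\rm train}$, and let the test
point be drawn independently from $P_{\rm test}$. Assume that the ratio
$w=dP_{\rm test}/dP_{\rm train}$ is known and at most $W$. Define
$R_{\rm test}$ and $V_{\rm test}$ under $P_{\rm test}$.

\begin{prop}[Importance-weighted CRC]\label{prop:shift}
Let the loss be right-continuous with values in $[0,1]$, and let
$R_{\rm test}(\lmax)\le\alpha$. Let $\hat\lambda$ be the smallest $\lambda$
with $\sum_{i\le n}w(X_i,Y_i)L_i(\lambda)+W\le(n+1)\alpha$, or $\lmax$ if
there is none. Then, for every integer $N\ge1$,
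\[
\E L_{n+1}(\hat\lambda)\le
\alpha+\Psi_{n/W}\bigl(\alpha+V_{\rm test}/N,\ 2+\log N\bigr).
\]
If $|\Lambda|=m$, the excess is also at most $\Psi_{n/W}(\alpha,\log m)$.
\end{prop}

\begin{proof}
Under $P_{\rm train}$, the loss $wL/W$ lies in $[0,1]$, has risk
$R_{\rm test}/W$, and has mean upward variation $V_{\rm test}/W$. The rule
$\hat\lambda$ is its CRC selector at level $\alpha/W$. Apply
Theorem~\ref{thm:main}, multiply by $W$, and use
$W\Psi_n(s/W,y)=\Psi_{n/W}(s,y)$.
\end{proof}

The effective sample size is $n/W$, compared with $n/W^2$ in
\citet[Proposition~4]{alg}, and no endpoint margin is needed.

\section{Conclusion}\label{sec:conc}

The worst-case excess risk of CRC is set by the smaller of two numbers: the
grid size, and the effective number of candidates $1+\nu/\alpha$. This
description covers monotone, Lipschitz and arbitrary bounded losses, and it is
sharp in order and in leading constant. Our lower bounds concern the CRC
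selector and do not apply to every calibration procedure. We have not
optimized the constant $10$ in Theorem~\ref{thm:main} or the constants in
Theorem~\ref{thm:sharp}(a), and we have not determined the order of the excess
when $\nu<1/n$.

\newpage
\appendix
\begin{center}\large\bf Supplementary Material\end{center}

\section{Lemmas}\label{app:lemmas}

In this appendix the grid is $\{1,\dots,m\}$, the loss vectors are i.i.d.\ in
$[0,1]^m$, and no endpoint condition is assumed. Put
\[
v_k=\E\bigl(L_1(k+1)-L_1(k)\bigr)_+,\qquad
M_k=\min_{j\le k}S_n(j),\qquad
\tau_s=\min\{k:S_n(k)\le s\},
\]
with $\tau_s=m+1$ if the set is empty. Since $(x+y)_+\le x_++y_+$, we have
$V=\sum_{k<m}v_k$, and deleting grid points cannot increase $V$. We write
\begin{equation}\label{eq:kl}
\kl(a,r)=a\log\frac ar+(1-a)\log\frac{1-a}{1-r}
=\int_a^r\frac{x-a}{x(1-x)}\,dx .
\end{equation}

\begin{lemma}[Leave-one-out inequality]\label{lem:loo}
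For every real $s$, with $a=(s+1)/(n+1)$,
\begin{multline*}
\E\bigl[(R(\tau_s)-a)\ind\{\tau_s\le m\}\bigr]\\
\le\sum_{k<m}v_k\,\PP(s<M_k\le s+1)+\E(a-L_1(m))_+\,\PP(s<M_m\le s+1).
\end{multline*}
\end{lemma}

\begin{proof}
Set $L_i(m+1)=a$ for all $i$, and let $\tau^*$ be the first $k\le m+1$ with
$S_{n+1}(k)\le s+1$. It exists because $S_{n+1}(m+1)=s+1$. It is symmetric in
the $n+1$ observations, so
\[
\E L_{n+1}(\tau^*)=\frac{\E S_{n+1}(\tau^*)}{n+1}\le a .
\]
The left side of the lemma equals $\E L_{n+1}(\tau_s)-a$, and is therefore at
most $\E[L_{n+1}(\tau_s)-L_{n+1}(\tau^*)]$.

On $\{1,\dots,m\}$ we have $S_n\le S_{n+1}\le S_n+1$, so
$\tau_{s+1}\le\tau^*\le\tau_s$. Hence
\[
L_{n+1}(\tau_s)-L_{n+1}(\tau^*)\le
\sum_{k\le m}\bigl(L_{n+1}(k+1)-L_{n+1}(k)\bigr)_+
\ind\{\tau_{s+1}\le k<\tau_s\}.
\]
The event in the indicator is $\{s<M_k\le s+1\}$, which is independent of
$L_{n+1}$. Take expectations.
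\end{proof}

For $v\ge0$ and $0<\alpha<r<1$, define
\[
I_v(\alpha,r)=\int_\alpha^r\psi(a)\,da,\qquad
\psi(a)=\log\frac{v+r(1-a)}{v+a(1-r)} .
\]
Differentiating in $\alpha$ shows that $I_0(\alpha,r)=\kl(\alpha,r)$.

\begin{lemma}[Maximal inequality]\label{lem:max}
Let $0<\alpha<r<1$. If $R(k)\ge r$ for all $k$, and $V\le v<\infty$, then
\[
\PP\{M_m+1\le(n+1)\alpha\}\le\exp\{1-(n+1)I_v(\alpha,r)\}.
\]
\end{lemma}

\begin{proof}
Let $a_j=\alpha+j/(n+1)$ and $s_j=(n+1)a_j-1$, and let $J$ be the first
integer with $a_J\ge r$. For $0\le j\le J$ put
\[
P_j=\PP(M_m\le s_j),\qquad d_j=v+a_j(1-r),\qquad
T_j=vP_j-\sum_{k<m}v_k\PP(M_k\le s_j).
\]
We must bound $P_0$, and may assume that $P_0>0$. Since $M_k\ge M_m$, we have
$0\le T_j\le d_jP_j$.

\medskip\noindent\textbf{Step 1: Summation over levels.}
Let $j<J$. For $a,x\in[0,1]$ we have $(a-x)_+\le a(1-x)$, so
$\E(a_j-L_1(m))_+\le a_j(1-r)$. Lemma~\ref{lem:loo} at $s=s_j$ thus gives
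\[
(r-a_j)P_j\le d_j(P_{j+1}-P_j)-(T_{j+1}-T_j).
\]
Put $\gamma_j=(r-a_j)/d_j>0$. Divide by $d_j$, and use $d_{j+1}\ge d_j$ and
$T_{j+1}\ge0$, to get
\[
\gamma_jP_j\le\Bigl(P_{j+1}-\frac{T_{j+1}}{d_{j+1}}\Bigr)
-\Bigl(P_j-\frac{T_j}{d_j}\Bigr).
\]
The bracket with index $j$ lies in $[0,P_j]$. Telescoping yields
\begin{equation}\label{eq:gronwall}
\sum_{j<l}\gamma_jP_j\le P_l,\qquad 0\le l\le J .
\end{equation}

\noindent\textbf{Step 2: Solving the recursion.}
Let $x_l=\sum_{j<l}\gamma_jP_j/P_0$. By \eqref{eq:gronwall} and $P_l\ge P_0$,
we have $\max(1,x_l)\le P_l/P_0$. In particular,
$x_{l+1}-x_l\ge\gamma_l\max(1,x_l)$ for $l<J$.

Let $\phi(x)=e^{x-1}$ for $x\le1$ and $\phi(x)=x$ for $x\ge1$. This function
is increasing, convex and differentiable, and $\phi(x)=\max(1,x)\phi'(x)$.
Therefore
\[
\phi(x_{l+1})\ge\phi(x_l)+\phi'(x_l)(x_{l+1}-x_l)\ge(1+\gamma_l)\phi(x_l).
\]
Since $\phi(x_0)=1/e$ and $\phi(x_J)\le\max(1,x_J)\le1/P_0$, we obtain
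\[
P_0\le e\prod_{j<J}(1+\gamma_j)^{-1}.
\]
Finally, $\log(1+\gamma_j)=\psi(a_j)$, and $\psi$ is nonnegative and
decreasing on $[\alpha,r]$. Hence
$\sum_{j<J}\psi(a_j)\ge(n+1)I_v(\alpha,r)$.
\end{proof}

\begin{lemma}[Bernstein form of the exponent]\label{lem:bern}
Let $y>0$ and $\delta=\Psi_n(\sigma^2+v,y)$. If $\alpha+\delta<1$, then
$nI_v(\alpha,\alpha+\delta)\ge y$.
\end{lemma}

\begin{proof}
Let $r=\alpha+\delta$ and $a=\alpha+x$ with $0\le x\le\delta$. Then
\[
r(1-a)+a(1-r)=2\sigma^2+(1-2\alpha)(\delta+x)-2x\delta\le2\sigma^2+\delta+x .
\]
The inequality $\log(s/t)\ge2(s-t)/(s+t)$, valid for $s\ge t>0$, gives
\[
I_v(\alpha,r)\ge\int_0^\delta\frac{2(\delta-x)\,dx}{2(\sigma^2+v)+\delta+x}
\ge\frac{\delta^2}{2(\sigma^2+v)+4\delta/3}.
\]
The second step is Jensen's inequality for the density
$2(\delta-x)/\delta^2$, whose mean is $\delta/3$. By the definition of
$\delta$, we have $\delta\{\delta-4y/(3n)\}\ge2(\sigma^2+v)y/n$. This says
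that the last fraction is at least $y/n$.
\end{proof}

Call a pair $k\le l$ \emph{rising} if $R(k)\le R(l)$, and let
\[
\Delta_n=\max_{(k,l)\text{ rising}}
\Bigl\{R(l)-R(k)-\frac{S_n(l)-S_n(k)}n\Bigr\}.
\]
Pairs with $k=l$ are allowed, so $\Delta_n\ge0$.

\begin{lemma}[Fluctuations over rising pairs]\label{lem:rising}
$\E\Delta_n\le\pi\sqrt{6V/n}$.
\end{lemma}

\begin{proof}
Let $\xi_{ij}=L_i(j+1)-L_i(j)$. Identify a pair $(k,l)$ with the interval of
steps $I=\{k,\dots,l-1\}$, and put $f_{iI}=\sum_{j\in I}\xi_{ij}\in[-1,1]$.
Let $O$ be the union of the rising intervals. All maxima below are over rising
intervals.

\medskip\noindent\textbf{Step 1: The total variation on $O$.}
Choose a minimal family of rising intervals that covers $O$. No step lies in
three of them, because among three intervals with a common point, one is
contained in the union of the other two. On a rising interval,
$\sum_{j\in I}\E(\xi_{1j})_-\le\sum_{j\in I}v_j$. Summing over the family
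gives $\sum_{j\in O}\E(\xi_{1j})_-\le2V$, so
\begin{equation}\label{eq:tv}
\sum_{j\in O}\E|\xi_{1j}|\le3V .
\end{equation}

\noindent\textbf{Step 2: Gaussian comparison.}
Let $g_i$ and $g'_j$ be independent standard normal variables, independent of
the data. Symmetrization, followed by Jensen's inequality with
$\E|g_i|=\sqrt{2/\pi}$, gives
\[
n\,\E\Delta_n\le\sqrt{2\pi}\;\E\max_IG_I,\qquad G_I=\sum_{i\le n}g_if_{iI}.
\]
Condition on the data. Put $A_j=2\sum_{i\le n}|\xi_{ij}|$ and
$G'_I=\sum_{j\in I}\sqrt{A_j}\,g'_j$. Since $|f_{iI}-f_{iI'}|$ is at most $2$
and at most $\sum_{j\in I\triangle I'}|\xi_{ij}|$,
\[
\E_g(G_I-G_{I'})^2\le\sum_{j\in I\triangle I'}A_j=\E_g(G'_I-G'_{I'})^2 .
\]
The Sudakov--Fernique inequality states that a centered Gaussian process with
smaller increment variances has a smaller expected maximum
\citep[Theorem~7.2.11]{vershynin}. Thus $\E_g\max G_I\le\E_g\max G'_I$.

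The $G'_I$ are distributed as increments of a Brownian motion $B$ over
subintervals of $[0,T]$, where $T=\sum_{j\in O}A_j$. By L\'evy's theorem,
$\sup_{s\le t\le T}(B_t-B_s)$ has the law of $\sup_{t\le T}|B_t|$, whose mean
is $\sqrt{\pi T/2}$. By \eqref{eq:tv}, $\E T\le6nV$. Jensen's inequality now
gives $n\,\E\Delta_n\le\sqrt{2\pi}\sqrt{3\pi nV}$.
\end{proof}

\begin{lemma}[Selection from a finite grid]\label{lem:grid}
Let $\hat k$ be a feasible selector at level $a$, and let $\rho=\E R(\hat k)$.
Let $q:[0,1]\to[0,1]$ be log-concave, with
$\PP(k\in\mathcal F_a)\le q(R(k))$ for all $k$. Then, with $1/0=\infty$,
\[
\frac1{q(\rho)}\le m-1+\frac1{q(R(m))}.
\]
\end{lemma}

\begin{proof}
Let $\pi_k=\PP(\hat k=k)$. The function $1/q$ is log-convex, hence convex, so
$1/q(\rho)\le\sum_{k:\pi_k>0}\pi_k/q(R(k))$. For $k<m$ we have
$\pi_k\le q(R(k))$, and $\pi_m\le1$.
\end{proof}

We use two choices of $q$. If $a\in(0,1)$ and $S$ is a sum of $n$ i.i.d.\
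variables in $[0,1]$ with mean $r$, then $\PP(S\le na)$ is at most each of
\[
q^{\rm H}_a(r)=\exp\{-n\kl(a,\max(a,r))\},\qquad
q^{\rm B}_a(r)=\min\bigl[1,\ e\,\PP\{\Bin(n,r)\le\lceil na\rceil\}\bigr].
\]
The first bound is due to \citet{hoeffding}. The second is due to
\citet{bentkus}, in the form given by \citet{rcps}. Both apply in
Lemma~\ref{lem:grid}, since $k\in\mathcal F_a$ implies $S_n(k)\le na$.

The function $q_a^{\rm H}$ is log-concave because $\kl(a,\cdot)$ is convex and
minimal at $a$. The function $q_a^{\rm B}$ is log-concave because, for integer
$0\le j<n$, $r\mapsto\PP\{\Bin(n,r)\le j\}$ is the survival function of the
log-concave Beta$(j+1,n-j)$ density. Both functions equal $1$ for $r\le a$.
For $q_a^{\rm B}$, this holds because $\Bin(n,a)$ has a median that is at most
$\lceil na\rceil$ \citep{kb}.

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

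Steps 1--4 treat a finite grid, identified with $\{1,\dots,m\}$. Step 5
removes this restriction.

\medskip\noindent\textbf{Step 1: Part (b).}
Since $R(m)\le\alpha$, Lemma~\ref{lem:grid} gives
$q^{\rm B}_\alpha(\rho)\ge1/m$ and $q^{\rm H}_\alpha(\rho)\ge1/m$. The first
is the binomial statement. If $\rho>\alpha$, the second reads
$n\kl(\alpha,\rho)\le\log m$. By \eqref{eq:kl},
$\kl(\alpha,\rho)\ge2(\rho-\alpha)^2$, so
$\rho-\alpha\le\sqrt{\log(m)/(2n)}$. Since $\kl(\alpha,\cdot)$ is strictly
increasing on $[\alpha,1)$, Lemma~\ref{lem:bern} with $v=0$ gives
$\rho-\alpha\le\Psi_n(\sigma^2,\log m)$.

\medskip\noindent\textbf{Step 2: Part (c) and the bound $D^*(V,n)$.}
Divide $[0,V]$ into $N$ intervals of equal length, and group the grid points
$k$ by the interval that contains $\sum_{j<k}v_j$. If $V=0$, use one group.
This gives at most $N$ blocks of consecutive points, each with mean upward
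variation at most $V/N$.

Let $g(y)=\Psi_n(\sigma^2+V/N,y)$. Fix $y>0$, put $r=\alpha+g(y)$, and suppose
that $r<1$. If $R(\hat\lambda)>r$, then $\hat\lambda\ne m$, so some block
contains a feasible point with risk above $r$. In each block, delete the
points with risk at most $r$, and apply Lemmas~\ref{lem:max}
and~\ref{lem:bern} to the remaining points, if any. A union bound gives
\[
\PP\{R(\hat\lambda)>\alpha+g(y)\}\le eNe^{-y}.
\]
This is trivial when $r\ge1$. Taking $y=\log(eN/\eta)$ proves (c).

The variable $Y=g^{-1}((R(\hat\lambda)-\alpha)_+)$ therefore satisfies
\[
\E Y\le\int_0^\infty\min(1,eNe^{-y})\,dy=2+\log N .
\]
As $g$ is concave and increasing, $\rho-\alpha\le\E g(Y)\le g(2+\log N)$.

\medskip\noindent\textbf{Step 3: The bound $\nu$.}
Let $k^*$ be the first $k$ with $S_{n+1}(k)\le(n+1)\alpha$, or $m$ if there is
none. Then $k^*\le\hat\lambda$, so
$L_{n+1}(\hat\lambda)\le L_{n+1}(k^*)+U_{n+1}$. In both cases,
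\[
S_{n+1}(k^*)\le(n+1)\alpha+\sum_{i\le n+1}(L_i(m)-\alpha)_+ .
\]
By symmetry, $\E L_{n+1}(k^*)\le\alpha+\E(L_1(m)-\alpha)_+$. Hence
$\rho\le\alpha+\nu$.

\medskip\noindent\textbf{Step 4: The bound $10\sqrt{\nu/n}$.}
By Step 3 we may assume that $n\nu>100$. We enlarge the grid, for the analysis
only. Since $R(m)\le\alpha$, there is $\vartheta\in[0,1]$ with
$\vartheta\,\E(\alpha-L_1(m))_+=\E(L_1(m)-\alpha)_+$. Append a last point with
loss
\[
\min\{L_i(m),\alpha\}+\vartheta\,(\alpha-L_i(m))_+ .
\]
This loss lies in $[0,\alpha]$, has mean $R(m)$, and raises the mean upward
variation from $V$ to $\nu$. Next, prepend a point with constant loss $1$.
Finally, between each two neighbors insert $n-1$ points whose losses
interpolate linearly, in equal steps. These last two operations do not change
the upward variation.

On the enlarged grid, $S_n$ starts at $n$, moves by at most $1$ per step, and
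ends at or below $n\alpha$. Let $\hat k$ be the position of $\hat\lambda$ if
$\hat\lambda\in\mathcal F_\alpha$, and the last position otherwise. Then
$R(\hat k)=R(\hat\lambda)$ and $S_n(\hat k)\le n\alpha$. Define $\tau_s$,
$M_k$, $v_k$ and $\Delta_n$ on the enlarged grid.

Let $s=n\alpha+j$ for an integer $j\ge1$. Then $\tau_s\le\hat k$. Also,
$S_n(\tau_s)$ either equals $n$ or exceeds $s-1$, so
$S_n(\tau_s)\ge n\alpha\ge S_n(\hat k)$. It follows that
\[
R(\hat k)\le R(\tau_s)+\Delta_n .
\]
Indeed, this holds by the definition of $\Delta_n$ if $(\tau_s,\hat k)$ is
rising, and because $\Delta_n\ge0$ otherwise.

Now apply Lemma~\ref{lem:loo}. The level $s$ is always reached, so the
indicator equals $1$ and the last term vanishes. Thus
\[
\E R(\tau_s)\le\alpha+\frac{j+1}n+\sum_kv_k\PP(s<M_k\le s+1).
\]
For each $k$, the events on the right are disjoint as $j$ varies. Averaging
over $j=1,\dots,H$ gives
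\[
\rho\le\alpha+\frac{H+3}{2n}+\frac\nu H+\E\Delta_n .
\]
Take $H=\lceil\sqrt{2n\nu}\,\rceil$ and use Lemma~\ref{lem:rising}. Since
$2/n\le0.2\sqrt{\nu/n}$,
\[
\rho-\alpha\le\bigl(\sqrt2+\pi\sqrt6\bigr)\sqrt{\nu/n}+2/n\le10\sqrt{\nu/n}.
\]

\noindent\textbf{Step 5: General parameter sets.}
Let $Q\subset\Lambda$ be a countable dense set that contains the countably
many points isolated from the right, including $\lmax$. Every point of
$\Lambda$ is the limit of a non-increasing sequence in $Q$. By
right-continuity, $U_i$ can be computed on $Q$ and is therefore measurable.
By dominated convergence, $R$ is right-continuous.

Choose finite sets $\Lambda_j\uparrow Q$ that contain $\lmax$. Fix
$\alpha'\in(\alpha,1)$, and let
\[
\Gamma_j=\max\bigl\{R(\lambda):
\lambda\in(\Lambda_j\cap\mathcal F_{\alpha'})\cup\{\lmax\}\bigr\}.
\]
The sequence $\Gamma_j$ is non-decreasing, and right-continuity of $S_n$ and
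$R$ gives $R(\hat\lambda)\le\lim_j\Gamma_j$. The first maximizer in $\Gamma_j$
is a feasible selector on $\Lambda_j$ at level $\alpha'$. Restricting to
$\Lambda_j$ and raising the level increase neither $V$ nor $\nu$. So the
bounds of Steps 2--4 hold for $\Gamma_j$, with $\alpha'$ and
$\alpha'(1-\alpha')$ in place of $\alpha$ and $\sigma^2$. By monotone
convergence they hold for $R(\hat\lambda)$. Now let $\alpha'\downarrow\alpha$
with $N$ fixed, using Fatou's lemma for (c). \qed

\subsection{Proof of Corollary~\ref{cor:exact}}

\noindent\textbf{Part (a).}
If $a\le0$, the rule returns $\lmax$. Otherwise let
$\kappa(r)=n\kl(a,\max(a,r))$. Lemma~\ref{lem:grid} gives
$e^{\kappa(\rho)}\le m-1+e^{\kappa(\beta)}$. Since $\kappa$ is strictly
increasing on $[a,1)$, it suffices to show that
\begin{equation}\label{eq:goal}
e^{\kappa(\alpha)}-e^{\kappa(\beta)}\ge m-1 .
\end{equation}
By \eqref{eq:kl} and $\alpha\le1/2$, we have
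$\kappa(\alpha)\ge n(\alpha-a)^2/(2\sigma^2)=y$. This proves \eqref{eq:goal}
when $\beta\le a$.

When $\beta>a$, put $x=(\alpha-\beta)\sqrt n$. Convexity and $\kappa(a)=0$
give
\[
\kappa(\alpha)-\kappa(\beta)\ge\frac{\alpha-\beta}{\alpha-a}\,y
=x\sqrt{\frac{y}{2\sigma^2}}\ge x,
\]
because $y\ge\log2>2\sigma^2$. The left side of \eqref{eq:goal} is then at
least $e^y(1-e^{-x})\ge e^yx/(1+x)=m$.

\medskip\noindent\textbf{Part (b).}
If $\beta\ge\alpha-1/n$, the rule always returns $\lmax$. So assume that
$\beta<\alpha-1/n$. Let $p=\log(n)/n$ and
$u=\inf\{x\ge0:\PP(U_1>x)\le p\}\in[0,\infty]$. Then $\PP(U_1>u)\le p$ and
$\PP(U_1<u)\le1-p$. Hence the event $G=\{\max_{i\le n}U_i\ge u\}$ fails with
probability at most $(1-p)^n\le1/n$. On $G$,
\[
\hat a\le a:=\alpha-D^*(u,n)-p-1/n .
\]
If $a\le\beta$, the rule returns $\lmax$ on $G$, and
$\rho\le\beta+1/n\le\alpha$.

Suppose that $a>\beta$, and consider the truncated losses
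$\tilde L_i=L_i\ind\{U_i\le u\}$. Their mean upward variation is at most $u$,
and their risk satisfies $\tilde R\le R\le\tilde R+p$. Let $\lambda'$ be the
output of the rule on $G$, and $\lmax$ off $G$. Since $\tilde L_i\le L_i$,
$\lambda'$ is a feasible selector at level $a$ for the truncated losses. Also
$\tilde R(\lmax)\le a$ and $a(1-a)\le\sigma^2$. Theorem~\ref{thm:main}(a)
gives $\E\tilde R(\lambda')\le a+D^*(u,n)$. Therefore
$\rho\le a+D^*(u,n)+p+1/n=\alpha$. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}

\noindent\textbf{Step 1: Upper bounds in (a) and (b).}
Clearly $\mathcal E\le1$. If $v\le\alpha$, then
$h=\log(1+v/\alpha)\ge(\log2)v/\alpha$, and the bound $10\sqrt{v/n}$ gives
(a). If $v>\alpha$, then $h\ge\log2$, so $2+h\le4h$. In this case (a) follows
from Theorem~\ref{thm:main}(b) if $h=\log m$, and from \eqref{eq:simple}
otherwise.

For (b), use $\Psi_n(\sigma^2,h)$ if $h=\log m$. Otherwise take
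$N=\lceil he^h\rceil$, so that $v/N\le\alpha/h=o(\sigma^2)$ and
$2+\log N=(1+o(1))h$. In both cases the second term of $\Psi_n$ is negligible,
because $h/n=o(\sqrt{\alpha h/n})$.

\medskip\noindent\textbf{Step 2: A family of examples.}
Let $Z\in[0,1]$ have mean $\alpha+\delta$, and let $1\le J\le m-1$. Give the
first $J$ grid points independent copies of $Z$ as losses, and give the others
the constant loss $\alpha$. Then \eqref{eq:assump} holds. For i.i.d.\ copies
$Z_i$ of $Z$, let
\[
A=\Bigl\{\sum_{i\le n}(Z_i-\alpha)\le-(1-\alpha)\Bigr\},\qquad p=\PP(A).
\]
The first $J$ points are feasible independently, each with probability $p$.
Hence
\begin{equation}\label{eq:family}
\rho-\alpha=\delta\{1-(1-p)^J\}\ge\delta(1-e^{-Jp}),\qquad
\nu\le(J-1)(\alpha+\delta)+\E(\alpha-Z)_+ .
\end{equation}

\noindent\textbf{Step 3: Lower bound in (a).}
For $1/n\le u\le\alpha$, put $u'=u(1-\alpha)/\alpha\ge u$. For
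$0\le\delta\le u'/2$, let $Z$ take the values $0$, $\alpha$, $1$ with
probabilities $u'-\delta$, $1-u/\alpha$, $u+\delta$. Its mean is
$\alpha+\delta$. Write $p_\delta$ for the resulting $\PP(A)$.

We claim that $p_0\ge c_0:=4^{-33}$. At $\delta=0$, the sum in $A$ has
variance $s^2=nu(1-\alpha)$. If $nu\ge32$, then $s\ge4$. The summands are
bounded by $1$, so the Berry--Esseen theorem with constant $0.56$
\citep{shevtsova} gives $p_0\ge\Phi(-1/s)-0.56/s\ge1/4$.

If $nu<32$, then with probability $(1-u)^n\ge4^{-32}$ no $Z_i$ equals $1$.
Given this event, the number of zeros is binomial with mean
$nu'/(1-u)>(1-\alpha)/\alpha\ge1$. A binomial variable with mean above $1$ is
at least its mean with probability above $1/4$ \citep{gm}. When that happens,
$A$ occurs. This proves the claim.

Since $u'-\delta\ge(u+\delta)/3$, the $\chi^2$-divergence of the law at $0$
from the law at $\delta$ is
\[
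\frac{\delta^2}{u+\delta}+\frac{\delta^2}{u'-\delta}
\le\frac{4\delta^2}{u+\delta}.
\]
The Cauchy--Schwarz inequality gives $p_0^2\le p_\delta(1+\chi^2)^n$, so
\begin{equation}\label{eq:tilt}
p_\delta\ge c_0^2\exp\{-4n\delta^2/(u+\delta)\}.
\end{equation}

\emph{Case $v\le\alpha$.} Take $u=v$, $J=1$ and $\delta=\frac12\sqrt{v/n}$,
which is at most $v/2\le u'/2$. Then $\nu\le\alpha u'\le v$ and
$p_\delta\ge c_0^2/e$. Since $h\le v/\alpha\le1$, we have
$\theta\le\sqrt{v/n}+1/n\le4\delta$. Hence
$\mathcal E\ge\delta p_\delta\ge c_0^2\theta/(4e)$.

\emph{Case $v>\alpha$.} Take $u=\alpha$, so that $u'\ge1/2$, and
\[
J=\lfloor e^{h/2}\rfloor,\qquad
\delta=\tfrac18\min\bigl\{1,\max(\sqrt{\alpha h/n},\,h/n)\bigr\}\ge\theta/16 .
\]
Then $J\le\lfloor\sqrt m\rfloor\le m-1$. We check that $\nu\le v$. If $J=1$,
then $\nu\le\alpha<v$. If $J\ge2$, then $e^{h/2}\ge2$ and $h>1$, so
$1/n\le\alpha$ gives $\delta\le\alpha h/8$. Thus
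$\alpha+\delta\le\alpha e^{h/2}$, and by \eqref{eq:family},
\[
\nu\le\alpha\{(e^{h/2}-1)e^{h/2}+1\}\le\alpha(e^h-1)\le v .
\]
Next, $4n\delta^2/(\alpha+\delta)\le4n\min(\delta^2/\alpha,\delta)\le h/2$. By
\eqref{eq:tilt} and $J\ge e^{h/2}/2$, we get $Jp_\delta\ge c_0^2/2$. Hence
$\mathcal E\ge(1-e^{-c_0^2/2})\,\theta/16$.

\medskip\noindent\textbf{Step 4: Lower bound in (b).}
Fix $\varepsilon\in(0,1)$, and let
\[
\delta=(1-\varepsilon)\sqrt{2\sigma^2h/n},\qquad
\zeta=h^{1/4}\sqrt{\alpha/n},\qquad
J=\lfloor e^{(1-\varepsilon)h}\rfloor .
\]
Then $\zeta=o(\delta)$, $\delta=o(\alpha)$ and $n\alpha\to\infty$. Take
$Z\sim\mathrm{Bernoulli}(\alpha+\delta)$ in Step 2. Eventually $J\le m-1$ and
$\nu\le2\alpha J\le\alpha(e^h-1)\le v$.

Let $p'$ be the probability of $A$ for Bernoulli$(\alpha-\zeta)$ variables.
Chebyshev's inequality gives $1-p'\le n\alpha/(n\zeta-1)^2\to0$. By the
data-processing inequality and \eqref{eq:kl},
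\[
p'\log(1/p)-\log2\le\kl(p',p)\le n\kl(\alpha-\zeta,\alpha+\delta)
=(1+o(1))(1-\varepsilon)^2h .
\]
Therefore $Jp\to\infty$, and \eqref{eq:family} gives
$\mathcal E\ge(1-o(1))\delta$. Let $\varepsilon\downarrow0$.

\medskip\noindent\textbf{Step 5: Part (c).}
If $k_n=n\alpha+O(1)$, the central limit theorem gives, for every real $x$,
\begin{equation}\label{eq:clt}
\PP\{\Bin(n,\alpha+x\sigma/\sqrt n)\le k_n\}\to1-\Phi(x).
\end{equation}
The probability on the left is non-increasing in $x$. The upper bound thus
follows from the binomial statement in Theorem~\ref{thm:main}(b).

For the lower bound, let $n$ be large. For $j=2,\dots,m$, define $r_j$ by
\[
\PP\{\Bin(n,r_j)\le(n+1)\alpha-1\}=1/j .
\]
By \eqref{eq:clt}, $\sqrt n(r_j-\alpha)/\sigma\to z_{1/j}$. Give the first
$m-1$ grid points independent Bernoulli losses with means
$r_m,r_{m-1},\dots,r_2$, and give the last point the constant loss $\alpha$.
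The successive feasibility probabilities are $1/m,1/(m-1),\dots,1/2$, so the
selected point is uniform on the grid. Hence
$\rho-\alpha=m^{-1}\sum_{j=2}^m(r_j-\alpha)$, which gives the lower bound.

It remains to compare the two ends. The function $e^{x^2/2}(1-\Phi(x))$ is
decreasing. So, for $p\le p'\le1/2$ with $p<1/2$,
\[
0\le z_p-z_{p'}\le\frac{z_p^2-z_{p'}^2}{z_p}\le\frac{2\log(p'/p)}{z_p}.
\]
For $m\ge3$, apply this to $(p,p')=(1/(em),1/m)$ and to $(1/m,1/j)$. Since
$m^{-1}\sum_{j\le m}\log(m/j)\le1$ and $z_{1/m}\sim\sqrt{2\log m}$, both ends
equal $z_{1/m}+O(1/\sqrt{\log m})$. \qed

\end{document}
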